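# The Price of Irregular and Incomplete Observations for Forecast-Based Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Jump ODEs have been proposed as generators of Itô processes that are trained only to forecast irregular and incomplete observations. We determine how much data, and how accurate a forecaster, this task requires. Suppose that a $d$-dimensional diffusion with Lipschitz coefficients is seen at Poisson times and that each coordinate is missing with probability $q$. For model classes of polynomial description length, the number of paths needed to generate its law to constant or inverse-polynomial accuracy $\varepsilon$ is
$$\exp\Big((1+o(1))\frac{\log d\,\log(d/\varepsilon^4)}{2\log(1/q)}\Big).$$
Thus no method succeeds with polynomially many paths, although far fewer are needed than it takes to see one complete observation. Least squares attains the bound with unknown drift and diffusion coefficient. For unit diffusion, the reciprocal is the excess loss below which every forecaster can be converted into a generator. For bounded path-dependent drifts the price is $\exp((d/\varepsilon^2)^{1/3+o(1)})$, attained by extrapolating the forecasting loss from sparse to dense observations. None of these procedures uses an adversary or samples from the model during training.

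## 1 Introduction

Let $X=(X_t)_{t\in[0,1]}$ solve the $d$-dimensional SDE
$$dX_t=\mu_t(X_{\cdot\wedge t})\,dt+\sigma_t(X_{\cdot\wedge t})\,dW_t,\qquad X_0=0,\tag{1}$$
with unknown coefficients. We are given $N$ independent paths. Each is seen at a few random times, called *visits*, and each visit shows only some coordinates. The aim is to generate complete paths with nearly the law of $X$.

Crowell, Krach and Teichmann (2025) train a Neural Jump ODE (NJODE) to forecast such data, read the coefficients off its forecasts, and run an Euler scheme. Their guarantees are asymptotic. We ask what the irregular and incomplete observations cost.

**Training inputs and generation inputs.** The generator feeds the network a dense and complete history. If coordinates are missing independently with probability $q$, a training visit is complete with probability $(1-q)^d$. In high dimension the network is therefore queried on inputs of a kind that it has never seen.

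**Bursts of visits.** Since $X$ is continuous, incomplete visits in quick succession can stand in for a complete one. The relevant quantity is the *total age*: the sum over the coordinates of the time since each was last seen. We need it to be at most $\varepsilon^2$.

About $dq^k$ coordinates are absent from the last $k$ visits. So the $k$-th most recent visit must have occurred within time about $\varepsilon^2/(dq^k)$, for every $k\le\log d/\log(1/q)$. The product of these probabilities is the reciprocal of the expression in the abstract.

**Bursts are necessary.** One might hope to assemble the law from the many ordinary visits instead. We construct two diffusions with well-separated laws whose observations are almost identically distributed unless a burst occurs. The construction applies to every observation framework that is independent of $X$.

**Sample generation.** To use an arbitrary trained forecaster, we hide most of the generated history from it. At every step we draw a new observation pattern that ends in a burst, and show the forecaster the history through this pattern.

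**Path-dependent drift.** With memory, keeping the total age below $\varepsilon^2$ at all times takes about $d/\varepsilon^2$ visits on one path. Waiting for such paths is far from optimal. We expand the dense forecasting loss into terms that each need only about $(d/\varepsilon^2)^{1/3}$ visits, and estimate different terms from different paths. The exponent $1/3$ is sharp.

### 1.1 Related Work

NJODEs and their consistency as forecasters are due to Herrera et al. (2021) and Krach et al. (2022). The convergence in law in Crowell et al. (2025, Section 6) concerns Markov coefficients. It has no rate and assumes that cluster points solve the limiting martingale problem. Gao et al. (2025) give error bounds for a score-based generator of Markov SDEs from complete observations.

Known rates for dynamics with missing values concern structured models or fixed dimension. Examples are linear systems (Ruwanpathirana et al., 2026) and censored diffusions (Huang, 2026). Arbiv et al. (2026) note that the law of a randomly masked time series is identified through the event that nothing is masked. Föllmer et al. (2000) show that marginals of bounded order do not determine a path law. We know of no earlier determination of the sample complexity in either of our two settings.

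Several ideas come from elsewhere:

- Sun et al. (2020) relate the age of information to the error in tracking Brownian motion.
- Bresler et al. (2018) and Gaitonde et al. (2025) learn graphical models from rare, rapid patterns of Glauber updates.
- Ambient Diffusion (Daras et al., 2023) masks the network's input during sampling.
- Signed reweighting of erased data is central to population recovery (Moitra and Saks, 2013).
- Klivans et al. (2004) pass from noise sensitivity to low-degree approximation.
- Lemma A.1 is a finite-$d$ analogue of the log-normal behaviour of Poissonian exponential functionals (Bertoin et al., 2004).

### 1.2 Outline of the Work

Section 2 fixes the setting and Section 3 states the main results. Section 4 estimates Markov coefficients, and Section 5 converts forecasters into generators. Section 6 proves the matching lower bound. Section 7 treats path-dependent drifts. The results are statistical: as in Crowell et al. (2025), we use exact minimizers and do not study the cost of finding them.

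## 2 Problem Setting

### 2.1 Process, Observation Times and Masks

We write $|\cdot|$ for the Euclidean and Frobenius norms, $P$ for the law of $X$, and $\Sigma=\sigma\sigma^\top$. Fix $L\ge1$. We consider two classes of coefficients.

The *Markov class* $\mathcal M_d$ consists of functions of $(t,X_t)$ such that $|\mu^j|\le L$ for each $j$, $\sigma$ is symmetric with $L^{-1}I\le\sigma\le LI$, and
$$|\mu_t(x)-\mu_s(y)|+|\sigma_t(x)-\sigma_s(y)|\le L\big(|x-y|+\sqrt{d|t-s|}\big).$$

The *path-dependent class* $\mathcal P_d$ has $\sigma=I$, $|\mu|\le L$ and
$$|\mu_t(x)-\mu_s(y)|\le L\big(\sup_u|x_{u\wedge t}-y_{u\wedge s}|+\sqrt{d|t-s|}\big).$$

A *pattern* consists of visit times $0<t_1<\dots<t_n\le1$ and masks $M_i\in\{0,1\}^d$. The value $X^j_{t_i}$ is seen if $M_i^j=1$. Time $0$ counts as completely observed. Throughout, the pattern is independent of $X$ and its law is known.

**Assumption 1 (Poisson framework).** We have $d\ge2$. The visits form a Poisson process of rate $\lambda\le d^\kappa$, marked with i.i.d. masks, and $\lambda_j:=\lambda\,\mathbb P(M_1^j=1)\ge d^{-\kappa}$ for all $j$.

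**Assumption 2 (Bernoulli framework).** The visits form a Poisson process of fixed rate $\lambda>0$. The mask entries are independent of the times and of each other, and vanish with fixed probability $q\in(0,1)$.

For $d\ge2$, Assumption 2 implies Assumption 1 with a suitable $\kappa$. Constants $c,C>0$ may depend on $L$ and $\kappa$ and, under Assumption 2, on $\lambda$ and $q$.

### 2.2 The Available Information and Its Age

Let $O_t$ list the times, masks and values seen up to time $t$. Let $a_j(t)$ be the time since coordinate $j$ was last seen, and put
$$A(t)=\sum_j a_j(t),\qquad p(a)=\mathbb P(A(1)\le a),\qquad \tilde X_t^j=X^j_{t-a_j(t)}.$$
The bounds on the coefficients give
$$\mathbb E\big[|X_t-\tilde X_t|^2\,\big|\,\text{pattern}\big]\le4L^2A(t).\tag{2}$$
In a Poisson framework $A(t)$ has the law of $\sum_j(a_j(1)\wedge t)$, so $\mathbb P(A(t)\le a)\ge p(a)$.

A *forecaster* is any measurable map $G(s,o)\in\mathbb R^d$ of a time and a list of earlier observations, for instance an NJODE. We score it with the noise-adapted NJODE loss
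$$\Psi(G)=\mathbb E\,\psi(G),\qquad\psi(G)=\frac1n\sum_{i=1}^n\big|M_i\odot(X_{t_i}-G(t_i,O_{t_i-}))\big|^2,$$
where $\psi=0$ if $n=0$. The minimizer $G^*(s,o)$ is the conditional mean of $X_s$ given the values in $o$. By orthogonality, the *excess loss* is
$$\mathcal E(G):=\Psi(G)-\Psi(G^*)=\mathbb E\,\frac1n\sum_{i=1}^n\big|M_i\odot(G-G^*)(t_i,O_{t_i-})\big|^2.\tag{3}$$

### 2.3 Distances and Notation

When $\sigma=I$ we use the total variation distance $\mathrm{TV}$. Different diffusion coefficients can give singular laws, so for unknown $\sigma$ we use the adapted Wasserstein distance of Backhoff-Veraguas et al. (2020). For laws of continuous semimartingales started at $0$, it is given by
$$\mathrm{AW}(P,Q)^2=\inf\mathbb E\Big[\operatorname{tr}[X^{\rm mg}-Y^{\rm mg}]_1+|X^{\rm fv}-Y^{\rm fv}|_{1\text{-var}}^2\Big].$$
The superscripts denote the canonical martingale and finite variation parts. The infimum is over bicausal couplings. Under such a coupling both martingale parts remain martingales in the joint filtration.

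Candidate coefficients $f$ define a law $P^f$. Their error on the true paths is $e(f)$, where
$$e(f)^2=\mathbb E\int_0^1\big(|\mu^f_t-\mu_t|^2+|\Sigma^f_t-\Sigma_t|^2\big)(X)\,dt.$$

We write $\mathbb E_0$ for expectation when $X$ is a Brownian motion. If $\sigma=I$ and $|\mu|\le L$, the Girsanov density $Z$ of $P$ satisfies
$$\mathbb E_0Z^r\le e^{(r^2+|r|)L^2/2}\qquad(r\in\mathbb R).\tag{4}$$

## 3 The Price of Generation

Fix a class of coefficients, a distance, an accuracy $\varepsilon$ and a description length $H\ge1$. The *sample complexity* is the least $N$ with the following property. For every subset $\mathcal F$ of the class with $\log|\mathcal F|\le H$, some procedure maps $N$ observed paths to a law within $\varepsilon$ of $P$ with probability at least $3/4$, whenever the true coefficients lie in $\mathcal F$. One may think of $\mathcal F$ as a family of networks with quantized weights. Our upper bounds also cover coefficients outside $\mathcal F$.

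We denote the sample complexity by

- $N_{\rm AW}$ for $\mathcal M_d$ and $\mathrm{AW}$;
- $N_{\rm TV}$ for $\mathcal M_d$ with $\sigma=I$ and $\mathrm{TV}$;
- $N_{\rm path}$ for $\mathcal P_d$ and $\mathrm{TV}$.

The *forecasting threshold* $\mathcal E_*$ is the supremum of all $x$ for which one map $G\mapsto Q^G$ achieves $\mathrm{TV}(P,Q^G)\le\varepsilon$ whenever $(\mu,I)\in\mathcal M_d$ and $\mathcal E(G)\le x$. Below, $\varepsilon_0\in(0,1]$ is an absolute constant.

**Theorem 3.1.** *Let Assumption 2 hold and fix $\kappa>0$. As $d\to\infty$, uniformly in $d^{-\kappa}\le\varepsilon\le\varepsilon_0$ and $1\le H\le d^\kappa$, each of $\log N_{\rm AW}$, $\log N_{\rm TV}$ and $\log(1/\mathcal E_*)$ equals*
$$\frac{\log d\,\log(d/\varepsilon^4)}{2\log(1/q)}+O(\log d\,\log\log d).\tag{5}$$

**Theorem 3.2.** *Let Assumption 2 hold. For all $d\ge1$, $\varepsilon\le\varepsilon_0$, $H\ge1$ and $\gamma>0$,*
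$$c\,(d/\varepsilon^2)^{1/3}-C\le\log N_{\rm path}\le C_\gamma(d/\varepsilon^2)^{1/3+\gamma}+\log H.$$

The bounds behind Theorem 3.1 apply to other designs too. They show that the fraction of missing values does not determine the price.

**Corollary 3.3.**

*(a) Consider Poisson frameworks indexed by $d$, with $\kappa$ fixed. A bound $N_{\rm AW}\le(d/\varepsilon)^{C}H$ holds for all large $d$, all $\varepsilon\le\varepsilon_0$ and all $H$ if and only if there is a fixed $k$ such that, for all large $d$, $k$ independent masks cover all coordinates with probability at least $d^{-k}$.*

*(b) Suppose that the coordinates are seen on independent Poisson clocks of a common fixed rate, or on a fixed grid with Bernoulli masks. Then $N_{\rm AW},N_{\rm TV}\ge e^{cd}$ for $\varepsilon=\varepsilon_0$ and large $d$, where $c>0$ depends on the design.*

In particular, with the same masks, replacing a fixed grid by Poisson times reduces the price from at least exponential to quasi-polynomial.

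## 4 Estimating the Coefficients from Bursts

Fix $\varepsilon\in(0,1]$ and let $\delta=\varepsilon^2/d^3$. For each training path, draw $t$ uniformly from $[0,1]$. Call coordinate $j$ *measured* if it is seen in both $(t,t+\delta^2]$ and $(t+\delta,t+\delta+\delta^2]$. In that case let $D_j$ be the increment between its first values in the two windows. Otherwise let $D_j=0$.

Let $w_{ij}$ be the probability that $i$ and $j$ are both measured, and set
$$U^j=\frac{D_j}{w_{jj}\delta},\qquad V^{ij}=\frac{D_iD_j}{w_{ij}\delta}.$$
Write $f_t=(\mu_t^f,\Sigma_t^f)$ and $p_t=\mathbb P(A(t)\le\varepsilon^2)$. Up to a term that does not depend on $f$, our loss is a weighted squared error:
$$\ell_f=\frac{\mathbf 1\{t\le1-2\delta,\ A(t)\le\varepsilon^2\}}{p_t}\Big(|f_t(\tilde X_t)|^2-2\big\langle f_t(\tilde X_t),(U,V)\big\rangle\Big).$$

**Theorem 4.1.** *Let Assumption 1 hold, let $(\mu,\sigma)\in\mathcal M_d$, and let $\hat f$ minimize the empirical mean of $\ell_f$ over a finite set $\mathcal F\subset\mathcal M_d$. If*
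$$N\ge(d/\varepsilon)^C\,\frac{\log(2|\mathcal F|)}{p(\varepsilon^2)},$$
*then with probability at least $3/4$,*
$$e(\hat f)\le\min_{\mathcal F}e+C\varepsilon\qquad\text{and}\qquad\mathrm{AW}(P,P^{\hat f})\le C\big(\min_{\mathcal F}e+\varepsilon\big).$$

The proof uses two standard lemmas, which we need again in Section 7.

**Lemma 4.2.** *Let $(\ell_f)_{f\in\mathcal F}$ be any losses computed from one observed path and independent randomization, with $\mathbb E\max_f\ell_f^2\le K$. Suppose that there are numbers $c_*\in\mathbb R$ and $\rho_f\ge0$ with*
$$|\mathbb E\ell_f-c_*-\rho_f^2|\le\eta^2,\qquad|\rho_f-e(f)|\le\eta.$$
*If $N\ge128K\eta^{-4}\log(2|\mathcal F|)$, the empirical minimizer satisfies $e(\hat f)\le\min_{\mathcal F} e+4\eta$ with probability at least $3/4$.*

*Proof.* By symmetrization and the sub-Gaussian maximal inequality, the largest deviation of an empirical mean from its expectation has mean at most $2(2K\log(2|\mathcal F|)/N)^{1/2}\le\eta^2/4$. It is therefore at most $\eta^2$ with probability at least $3/4$. On this event $\rho_{\hat f}^2\le\rho_f^2+4\eta^2$ for all $f$. ∎

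**Lemma 4.3.** *Within $\mathcal M_d$ we have $\mathrm{AW}(P,P^f)\le Ce(f)$. In either class, if $\sigma=\sigma^f=I$, then $\mathrm{TV}(P,P^f)\le e(f)/2$.*

*Proof.* The identity $\Sigma-\Sigma^f=\sigma(\sigma-\sigma^f)+(\sigma-\sigma^f)\sigma^f$ and ellipticity give $|\sigma-\sigma^f|\le\frac L2|\Sigma-\Sigma^f|$. Drive $X\sim P$ and $Y\sim P^f$ by the same $W$. Both generate the filtration of $W$, so the coupling is bicausal. Doob's and Gronwall's inequalities give $\mathbb E\sup|X-Y|^2\le Ce(f)^2$. The Lipschitz condition then bounds the cost of the coupling by $Ce(f)^2$.

For unit diffusion, $\mathrm{KL}(P\|P^f)=e(f)^2/2$ by Girsanov's theorem, and Pinsker's inequality applies. ∎

*Proof of Theorem 4.1.* Fix $t\le1-2\delta$. Condition on the path up to $t$ and on a pattern in which $i$ and $j$ are measured. Then $D_j$ differs from $\int_t^{t+\delta}(\sigma\,dW)^j$ by at most $C\delta$ in $L^2$. On $[t,t+2\delta]$ the coefficients move by at most $C\sqrt{d\delta}$ in $L^2$. Hence the conditional means of $D_j/\delta$ and $D_iD_j/\delta$ are $\mu^j_t(X_t)$ and $\Sigma^{ij}_t(X_t)$, each up to $C\sqrt{d\delta}$.

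Let $m_t$ be the conditional mean of $(U,V)$ given the path and the pattern up to $t$. The later pattern is independent of both, so
$$|m_t-(\mu_t,\Sigma_t)(X_t)|\le Cd\sqrt{d\delta}=C\varepsilon.$$
Moreover, $\mathbb E\ell_f=c_*+\rho_f^2$ with
$$\rho_f^2=\int_0^{1-2\delta}\mathbb E\big[|f_t(\tilde X_t)-m_t|^2\,\big|\,A(t)\le\varepsilon^2\big]\,dt.$$
The conditioning does not change the law of $X$. By (2), replacing $\tilde X_t$ by $X_t$ changes $\rho_f$ by at most $C\varepsilon$. The omitted time interval contributes at most $Cd\delta$ to $e(f)^2$. Thus $|\rho_f-e(f)|\le C\varepsilon$.

Requiring $i$ in the first half and $j$ in the second half of each window shows that $w_{ij}\ge(\varepsilon/d)^C$. Also $|f_t|\le C\sqrt d$ and $p_t\ge p(\varepsilon^2)$. So we may take $K=(d/\varepsilon)^C/p(\varepsilon^2)$, and Lemmas 4.2 and 4.3 finish the proof. ∎

## 5 The Generative Procedure for an Arbitrary Forecaster

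In this section $\sigma=I$, and $G$ is a forecaster of which we know only the excess loss.

**Remark 5.1.** Feeding $G$ the complete generated history can fail even at exponentially small excess loss. Let $X$ be a Brownian motion in the Bernoulli framework, and let $v$ be a unit vector. Add $(s-t_i)v$ to $G^*(s,o)$ whenever the last visit $t_i>0$ in $o$ is complete. The excess loss is at most $\lambda(1-q)^d$. Yet the generated process has drift $v$ after its first step.

We generate as follows. Fix $\varepsilon\in(0,1]$ and put
$$p=p(\varepsilon^2),\qquad\delta=1/\lceil\lambda+d/\varepsilon^2\rceil,\qquad K=2\lambda+\log(2/p).$$
Let $F_t$ be the event that $A(t)\le\varepsilon^2$ and there are at most $K$ visits up to $t$. The Poisson Chernoff bound gives $\mathbb P(F_t)\ge p/2$.

Start from $Y_0=0$. At each $t\in\{0,\delta,\dots,1-\delta\}$:

1. Draw a new, independent pattern on $[0,t]$ conditioned on $F_t$. Let $o$ be the observations of $Y$ through this pattern.
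2. Compute the slope $\int_0^\delta w(u)G(t+u,o)\,du$, where $w(u)=4\delta^{-2}\operatorname{sign}(u-\delta/2)$. Clip its coordinates to $[-L,L]$ to obtain $\hat\mu_t$. If the integral does not exist, set $\hat\mu_t=0$.
3. Continue $Y$ on $[t,t+\delta]$ as a Brownian motion with drift $\hat\mu_t$.

Let $Q^G$ be the law of $Y$.

**Theorem 5.2.** *Let Assumption 1 hold and let $(\mu,I)\in\mathcal M_d$. For every measurable $G$,*
$$2\,\mathrm{TV}(P,Q^G)^2\le\mathrm{KL}(P\|Q^G)\le C\varepsilon^2+(d/\varepsilon)^C\,\frac{\log(2/p)}{p}\,\mathcal E(G).$$

*Proof.* Apply Girsanov's theorem given the auxiliary patterns, and then the convexity of relative entropy. This gives
$$\mathrm{KL}(P\|Q^G)\le Cd\delta+\delta\sum_t\mathbb E|\hat\mu_t-\mu_t(X_t)|^2,$$
where $\hat\mu_t$ is now computed from the true path. Its input therefore has the law of $O_t$ given $F_t$. Clipping can only decrease the error.

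The slope of $G^*$ is the average of $\mathbb E[\mu_{t+v}(X_{t+v})\mid O_t]$ against the probability density $v\mapsto\int_v^\delta w$ on $[0,\delta]$. A conditional mean approximates $\mu_t(X_t)$ at least as well as $\mu_t(\tilde X_t)$ does. By (2), this slope is within $C\varepsilon$ of $\mu_t(X_t)$ in $L^2$, given $F_t$. Since $\int w^2=16\delta^{-3}$, we obtain
$$\mathrm{KL}(P\|Q^G)\le C\varepsilon^2+32\delta^{-2}R,\qquad R=\sum_t\int_0^\delta\mathbb E\big[|G-G^*|^2(t+u,O_t)\,\big|\,F_t\big]\,du.$$

By (3) and the Mecke formula for Poisson processes,
$$\mathcal E(G)=\int_0^1\sum_j\lambda_j\,\mathbb E\,\frac{|G^j-G^{*j}|^2(s,O_s)}{n+1}\,ds.$$
For $s\in(t,t+\delta]$, restrict the expectation to $F_t$ and to the absence of visits in $(t,t+\delta]$. Jensen's inequality for the number of later visits yields
$$\mathcal E(G)\ge\frac{d^{-\kappa}\,p}{2e\,(K+\lambda+1)}\,R.$$
This proves the second inequality. The first is Pinsker's. ∎

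## 6 No Procedure Can Avoid Bursts

Here the pattern may have any law that is independent of $X$. Let $T_j$ consist of $0$, $1$ and the times at which coordinate $j$ is seen. Define
$$B=\min_{1/4\le t\le3/4}\ \sum_j\operatorname{dist}(t,T_j).$$
For a drift $b$, let $P_\pm$ be the laws with coefficients $(\pm b,I)$. Let $\tau$ be the total variation distance between the corresponding laws of one observed path.

**Theorem 6.1.** *For each $d$ and $\vartheta\in(0,1]$ there is a drift $b$ with $(\pm b,I)\in\mathcal M_d$ and the following properties.*

*(i) No law is within $\varepsilon_0\vartheta$ of both $P_+$ and $P_-$, either in $\mathrm{TV}$ or in $\mathrm{AW}$.*

*(ii) For every integer $m\ge2$,*
$$\tau\le\mathbb P\big(B\le8\vartheta^2m\log(2dm)\big)+5m^{-m/4}.$$

*(iii) If $\tau\le\bar\tau\le1/e$, the optimal forecaster for $P_+$ has excess loss at most $Cd\,\bar\tau\log(1/\bar\tau)$ under $P_-$.*

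We prepare the proof with two lemmas. Put
$$S=\int_0^1b_t\cdot dX_t,\qquad J=\int_0^1|b_t|^2dt,\qquad Z_\pm=e^{\pm S-J/2}.$$

**Lemma 6.2.** *Let $b$ be non-anticipative and $1$-Lipschitz in the supremum norm, with $|b|\le\vartheta\le1$ and $\mathbb E_0J\ge c_0\vartheta^2$. Then (i) holds with a constant $\varepsilon_0$ depending only on $c_0$.*

*Proof.* We have $\mathbb E_0S^2\ge c_0\vartheta^2$ and $\mathbb E_0S^4\le C\vartheta^4$, so $\mathbb E_0|S|\ge c\vartheta$ by Hölder's inequality. Hence
$$\mathrm{TV}(P_+,P_-)=\mathbb E_0\big[|\sinh S|\,e^{-J/2}\big]\ge c\vartheta.$$

Next suppose that $\mathrm{AW}(P_\pm,Q)<x$ for both signs, and let $Y\sim Q$. In each of the two couplings, $\sup|X-Y|$ has $L^2$ norm at most $3x$. So the variation of $Y^{\rm fv}\mp\int b(Y)\,dt$ has $L^2$ norm at most $4x$. Subtracting the two bounds gives $\|\int|b(Y)|\,dt\|_2\le4x$, and hence $\|\int|b|\,dt\|_{L^2(P_+)}\le7x$. By (4),
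$$c_0\vartheta\le\mathbb E_0\int|b|\,dt\le7x\,(\mathbb E_0Z_+^{-1})^{1/2}\le Cx.\qquad∎$$

The next lemma is the key point. An odd number of sign vectors cannot cancel unless the pattern contains a burst.

**Lemma 6.3.** *Let $X$ be a Brownian motion, and let $\mathcal G=\sigma(O_1,X_1)$. For odd $r$, times $s_1,\dots,s_r\in[1/4,3/4]$ and vectors $\zeta_1,\dots,\zeta_r\in\{\pm1\}^d$,*
$$\operatorname{Var}\Big(\sum_i\zeta_i\cdot X_{s_i}\,\Big|\,\mathcal G\Big)\ge B/4.$$

*Proof.* The sum equals $\sum_j\int F_j\,dX^j$, where $F_j(u)=\sum_i\zeta_i^j\mathbf 1\{u<s_i\}$. The set $E$ on which the integer $F_j(u)$ is odd does not depend on $j$. It contains $[0,1/4)$ and does not meet $[3/4,1]$.

Let $t$ maximize $u\mapsto\int_0^u(\mathbf 1_E-\mathbf 1_{E^c})$. Then $t\in[1/4,3/4]$. At least half of every interval ending at $t$ lies in $E$, and at least half of every interval starting at $t$ lies in $E^c$.

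Given $\mathcal G$, the coordinates consist of independent Brownian bridges between consecutive points of the sets $T_j$. Let $I_j=[t-l,t+l']$ be a gap of $T_j$ that contains $t$. Its contribution to the variance is
$$\frac1{2|I_j|}\iint_{I_j\times I_j}(F_j(u)-F_j(v))^2\,du\,dv\ \ge\ \frac{|I_j\cap E|\,|I_j\cap E^c|}{|I_j|}\ \ge\ \frac{\min(l,l')}4.$$
Since $\min(l,l')=\operatorname{dist}(t,T_j)$, summing over $j$ proves the claim. ∎

*Proof of Theorem 6.1.* **Construction.** Let $D$ be the power of two with $D\le d<2D$. Take a $D\times D$ Hadamard matrix and append its first $d-D$ columns. The resulting matrix $\Xi$ has rows $\xi_k\in\{\pm1\}^d$ and satisfies $DI\le\Xi\Xi^\top\le2DI$. Set $\chi(t)=(\frac14-|t-\frac12|)_+$ and
$$\Phi_t(x)=-\chi(t)\frac{\vartheta^2}{2D}\sum_k\cos(\xi_k\cdot x/\vartheta),\qquad b_t(x)=\nabla\Phi_t(x)=\chi(t)\frac{\vartheta}{2D}\,\Xi^\top\sin(\Xi x/\vartheta).$$
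Then $b$ is $1$-Lipschitz in $x$ and in $t$, and
$$\frac{\chi^2\vartheta^2}{4D}\sum_k\sin^2(\xi_k\cdot x/\vartheta)\le|b|^2\le\frac{\vartheta^2}{32}.$$

**Part (i).** For $t\ge3/8$ we have $\mathbb E_0\sin^2(\xi_k\cdot X_t/\vartheta)=(1-e^{-2dt/\vartheta^2})/2\ge1/4$. So Lemma 6.2 applies with an absolute constant $c_0$.

**Part (ii).** We have $\tau\le\frac12\mathbb E_0\big|\mathbb E_0[Z_+-Z_-\mid\mathcal G]\big|$. Let $\beta=8\vartheta^2m\log(2dm)$. The event $\{B\le\beta\}$ is independent of $X$, so it contributes at most its probability.

On its complement, replace each exponential by its Taylor polynomial of degree $m-1$. The remainder at $y$ is at most
$$|y|^me^{|y|}/m!\le m^{-m/2}e^{(\sqrt m+1)|y|}.$$
Since $J\le1/32$, the exponential martingale bound shows that each remainder has mean absolute value at most $2m^{-m/2}e^{3m/32}\le2m^{-m/4}$.

The difference of the two polynomials contains only monomials $S^rJ^{s}$ with $r$ odd. As $\Phi_0=\Phi_1=0$, Itô's formula gives
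$$S=\int_0^1g_t(X_t)\,dt,\qquad g_t(x)=\Big(\frac{\chi'\vartheta^2}{2D}-\frac{\chi d}{4D}\Big)\sum_k\cos(\xi_k\cdot x/\vartheta).\tag{6}$$
Expand the sines and cosines into complex exponentials. Then $S$ is a mixture of terms $e^{\mathrm i\zeta\cdot X_t/\vartheta}$ with $\zeta\in\{\pm1\}^d$ and $t\in[1/4,3/4]$. Likewise $J$ is a mixture of products of two such terms. Both mixtures have total absolute weight at most $d$.

Hence $S^rJ^s$ is a mixture, of weight at most $d^{r+s}$, of products of an odd number of such terms. By Lemma 6.3 and conditional Gaussianity, the conditional mean of each product has modulus at most $e^{-B/(8\vartheta^2)}$. On $\{B>\beta\}$ the polynomials therefore contribute at most
$$e\,(2d)^m e^{-\beta/(8\vartheta^2)}=e\,m^{-m}.$$
Adding the three contributions proves (ii).

**Part (iii).** Let $G_\pm$ be the two optimal forecasters. The sum of their excess losses under the opposite laws is
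$$(\mathbb E_--\mathbb E_+)\big[\psi(G_+)-\psi(G_-)\big],$$
and the integrand is a function of the observed data. Jensen's inequality and $|X_t|\le1+|W_t|$ give $\|\psi(G_\pm)\|_{L^r(P_\pm)}\le Crd$ for $r\ge1$. The likelihood ratios between $P_+$ and $P_-$ have bounded second moments. So the same bound holds under $P_\mp$, by Cauchy–Schwarz. Hölder's inequality now bounds the display by $Crd\,\bar\tau^{1-1/r}$. Take $r=\log(1/\bar\tau)$. ∎

Set $\vartheta=\varepsilon/\varepsilon_0$. By (i), a successful generator yields a test between $P_+$ and $P_-$ with both errors at most $1/4$. The laws of $N$ observed paths are within $N\tau$ in total variation. Hence
$$N_{\rm AW},\,N_{\rm TV}\ge\frac1{2\tau}.\tag{7}$$
Likewise, $\mathcal E_*$ is at most the bound in (iii), because the single law $Q^{G_+}$ cannot be within $\varepsilon$ of both $P_+$ and $P_-$.

In a Poisson framework we also have
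$$\mathbb P(B\le\beta)\le(1+d/\beta)\,p(8\beta).\tag{8}$$
Indeed, the sum defining $B$ is $d$-Lipschitz in $t$. If $B\le\beta$, this sum is at most $2\beta$ at one of at most $1+d/\beta$ grid points in $[1/4,3/4]$. From such a point, the distances to the visits form a Poisson process of rate $2\lambda$ on $[0,1/4]$. So the sum stochastically dominates $\sum_j\min(a_j(1)/2,1/4)\ge A(1)/4$.

*Proof of Theorem 3.1.* Apply Theorems 4.1 and 5.2 and Lemma 4.3 with $c\varepsilon$ in place of $\varepsilon$. By Lemma A.1, all three logarithms are at most (5).

Conversely, take $m=\lceil\log^2d\rceil$ in Theorem 6.1. Then $\beta=8\vartheta^2m\log(2dm)$ lies between $\varepsilon^2$ and $C\varepsilon^2\log^3d$. By (8) we may use
$$\bar\tau=(1+d/\beta)\,p(8\beta)+5m^{-m/4}.$$
The second term is at most $5\exp(-\frac12\log^2d\,\log\log d)$. So Lemma A.1 shows that $\log(1/\bar\tau)$ equals (5). Now (7) and part (iii) give the three lower bounds. ∎

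*Proof of Corollary 3.3.* (a) Let $c_k$ be the probability that $k$ masks cover all coordinates. For $a\le1$, requiring $k$ visits in $[1-a/d,1]$ gives $p(a)\ge c_k(1-e^{-\lambda a/(dk)})^k$. Sufficiency follows from Theorem 4.1.

For necessity, take $H=1$, $\varepsilon=d^{-\kappa-1}$, and $m,\beta$ as in the preceding proof. Let $a=8\beta$. A polynomial bound on $N_{\rm AW}$, together with (7), (8) and Theorem 6.1(ii), forces $p(a)\ge d^{-C'}$ for some $C'$. For large $d$ we have $a<1$ and $\lambda a\le1/d$. If $A(1)\le a$, the visits in $[1-a,1]$ cover all coordinates. So $p(a)\le c_k+d^{-k-1}$ for every $k$. Choose $k\ge C'+1$.

(b) In both designs $\mathbb P(B\le cd)\le Ce^{-cd}$. For independent clocks, apply Hoeffding's inequality at the points of a fixed, sufficiently fine time grid and use the Lipschitz bound. For a fixed observation grid, apply it to the number of missing coordinates at each positive grid time. Now take $m=\lfloor c'd/\log d\rfloor$ with $c'$ small in Theorem 6.1(ii), and use (7). ∎

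**Remark 6.4.** The obstruction is visible in a single marginal. Indeed, $\mathbb E_+S-\mathbb E_-S=\mathbb E_+J+\mathbb E_-J\ge c\vartheta^2$, and $g_t$ in (6) is $(d/\vartheta)$-Lipschitz. So at some time the two marginals are at least $c\vartheta^3/d$ apart in the ordinary $1$-Wasserstein distance.

## 7 Path-Dependent Drift

### 7.1 Extrapolating the Forecasting Loss

**Theorem 7.1.** *Let Assumption 2 hold, let $\mu\in\mathcal P_d$, and let $\mathcal F\subset\mathcal P_d$ be finite. Let $k\ge2$ be a power of two with $\eta:=(d/k^3)^{1/2}\le1$. If $N\ge e^{Ck\log^3k}\log(2|\mathcal F|)$, then for each $\gamma\in(0,1)$ the empirical minimizer of the loss (12) below satisfies*
$$e(\hat f)\le\min_{\mathcal F}e+C_\gamma\eta^{1-\gamma}$$
*with probability at least $3/4$.*

We first define the loss for a dense reference pattern, which need not occur in the data.

**Reference pattern.** Let $\delta=k^{-3}$, $\nu=k^6$ and $r=\lceil\log(2d)/\log(1/q)\rceil=O(\log k)$. Fix $t\in[\delta,1-3\delta]$. Divide $(0,t]$ into $\nu$ equal cells, and add the two cells $(t,t+\delta]$ and $(t+2\delta,t+3\delta]$.

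Independently in each cell, place $r$ uniform visits whose Bernoulli masks are conditioned to cover all coordinates. The conditioning event has probability at least $1/2$. For $i\le\nu$, let $Y_i\in\mathbb R^d$ collect the first value seen of each coordinate in cell $i$, and let $Y_0=0$. Let $U^j$ be the difference quotient between the first values of coordinate $j$ in the two added cells.

For a drift $f\in\mathcal P_d$, let $f^\circ(Y)$ be $f_t$ evaluated at the linear interpolation of the points $(it/\nu,Y_i)$. This function is bounded by $L$ and is $L$-Lipschitz for the norm $\max_i|Y_i|$. Let $m_t$ be the conditional mean of $U$ given the reference pattern and the path up to $t$. Then
$$\mathbb E|f^\circ(Y)-f_t(X)|^2\le C\eta^2,\qquad\mathbb E|m_t-\mu_t(X)|^2\le C\eta^2,\qquad\mathbb E|U|^2\le Ck^6.\tag{9}$$
For the first bound, fourth moments show that the largest oscillation of one coordinate over two adjacent cells has second moment at most $C\nu^{-1/2}$, and $d\nu^{-1/2}=\eta^2$. The second quantity is at most $\delta^{-1}\int_t^{t+3\delta}\mathbb E|\mu_u(X)-\mu_t(X)|^2du\le Cd\delta$. The third is at most $Cd/\delta$, also conditionally on the pattern.

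**Gaussian coordinates.** Fix the reference pattern and let $z=(Y_{i\nu/k})_{i\le k}$. Consider the dyadic index blocks $\alpha$ of length $\nu2^{-l}$, where $k\le2^l<\nu$. We call $l$ the level of $\alpha$.

For each coordinate, take the value at the midpoint of $\alpha$ and subtract the linear interpolation of the two endpoint values, using the actual observation times. Divide by the standard deviation of the Brownian bridge. This defines $g_\alpha\in\mathbb R^d$, a function of three of the $Y_i$.

The map $Y\mapsto(z,g)$ is a linear bijection. Under Wiener measure the $g_\alpha$ are independent standard Gaussians, independent of $(z,U)$. If every $g_\alpha$ of one level $l$ moves by at most $v$, then every $Y_i$ moves by at most $2^{-l/2}v$. This holds because the bridge variances are at most $2^{-l}$ and the blocks of one level have disjoint interiors.

Let $E_\alpha$ integrate out $g_\alpha$ against the standard Gaussian law. The Hoeffding decomposition of a bounded function $h$ of $(z,g)$ is
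$$h=\sum_Rh_R,\qquad h_R=\prod_{\alpha\in R}(I-E_\alpha)\prod_{\alpha\notin R}E_\alpha\,h.$$
Its terms are orthogonal under Wiener measure. The term $h_R$ depends only on $z$ and $(g_\alpha)_{\alpha\in R}$, and it is bounded by $2^{|R|}\|h\|_\infty$. Define
$$T=\prod_\alpha\Big(\big(1-\tfrac1k\big)I+\tfrac1kE_\alpha\Big),\qquad\tilde f=T(2f^\circ-Tf^\circ).$$
Thus $T$ averages over resampling each $g_\alpha$ independently with probability $1/k$. In the next two lemmas, $L^p$ norms refer to Wiener measure given the pattern.

**Lemma 7.2.** $\|f^\circ-\tilde f\|_2\le C\eta$.

*Proof.* Let $u=(I-T)f^\circ$, so that $f^\circ-\tilde f=(I-T)u$. As functions of the level-$l$ variables with the maximum norm, both $h=f^\circ$ and $h=u$ are $2L2^{-l/2}$-Lipschitz, because $T$ preserves such bounds. By duality, their Jacobians $\partial_\alpha h$ satisfy almost everywhere
$$\sum_{\alpha\text{ of level }l}|(\partial_\alpha h)^\top\zeta|\le2L2^{-l/2}|\zeta|\qquad(\zeta\in\mathbb R^d).$$
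Average over a standard Gaussian $\zeta$. Comparing second and fourth moments gives $\mathbb E|\Gamma^\top\zeta|\ge|\Gamma|/\sqrt3$ for any matrix $\Gamma$. Summing over the levels, we obtain
$$\sum_\alpha|\partial_\alpha h|\le C\sqrt{d/k}=Ck\eta.\tag{10}$$

Pisier's (1986) inequality states that $\mathbb E|h(G)-h(G')|\le\frac\pi2\mathbb E|Dh(G)G'|$ for a Lipschitz map $h$ and independent standard Gaussian vectors $G,G'$. Let $\bar g$ be $g$ after the resampling. Change one block at a time, noting that every intermediate vector has the law of $g$. For any bounded Lipschitz $h$ this gives
$$\mathbb E_0|h(z,g)-h(z,\bar g)|\le\frac2k\,\mathbb E_0\sum_\alpha|\partial_\alpha h|.\tag{11}$$
With $h=f^\circ$, (10) and (11) yield $\|u\|_1\le C\eta$.

Now apply (11) to $h=|u|u$, for which $|\partial_\alpha h|\le2|u||\partial_\alpha u|$. All vectors satisfy $|x-y|^2\le2\big||x|x-|y|y\big|$. Hence, by Jensen's inequality and (10),
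$$\|(I-T)u\|_2^2\le\mathbb E_0|u(z,g)-u(z,\bar g)|^2\le C\eta\|u\|_1\le C\eta^2.\qquad∎$$

The loss contains the square of $\tilde f$, so we need decay of the decomposition for products.

**Lemma 7.3.** *For bounded $\mathbb R^d$-valued $\varphi$ and $h=|T\varphi|^2$,*
$$\sum_R(1+1/k)^{|R|}\|h_R\|_2^2\le\|\varphi\|_\infty^4.$$

*Proof.* Let $g'$ be an independent copy of $g$, with expectation $\mathbb E'$. Let $\theta_\alpha$ replace $g_\alpha$ by $g'_\alpha$, let $\Delta_\alpha=\theta_\alpha-I$, and write $\theta_R,\Delta_R$ for the products over $R$. Put $v=T\varphi$. We claim that at every point $(z,g)$,
$$\sum_Rk^{-|R|}\,\mathbb E'|\Delta_Rv|^2\le T|\varphi|^2\le\|\varphi\|_\infty^2.$$

Consider a single block and scalar $\varphi$. The variance of $\varphi$ under the resampling law is at least $\frac1k(1-\frac1k)\mathbb E'|\Delta\varphi|^2$, while $\Delta T\varphi=(1-\frac1k)\Delta\varphi$. So $\varphi\mapsto(T\varphi(g),k^{-1/2}\Delta T\varphi)$ is a contraction from $L^2$ of the resampling law to $\mathbb R\oplus L^2(g')$. Tensor products of Hilbert space contractions are contractions. Applying this to each component of $\varphi$ proves the claim.

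The product rule reads $\Delta_Rh=\sum_{R'\subset R}\Delta_{R'}v\cdot\theta_{R'}\Delta_{R\setminus R'}v$. By Cauchy–Schwarz,
$$\sum_R(2k)^{-|R|}|\Delta_Rh|^2\le\sum_{R'}k^{-|R'|}|\Delta_{R'}v|^2\sum_{R''\cap R'=\emptyset}k^{-|R''|}|\theta_{R'}\Delta_{R''}v|^2.$$
Integrate the $g'_\alpha$ with $\alpha\notin R'$ first, and use the claim at the point $\theta_{R'}g$. Then use it at $g$. The mean of the right side is thus at most $\|\varphi\|_\infty^4$.

Finally, $\mathbb E_0\mathbb E'|\Delta_Rh|^2=2^{|R|}\sum_{R'\supset R}\|h_{R'}\|_2^2$. So the mean of the left side is the sum in the statement. ∎

*Proof of Theorem 7.1.* The dense forecasting loss $|\tilde f-U|^2-|U|^2$ equals $\sum_R\Lambda_{f,R}$, where
$$\Lambda_{f,R}=(|\tilde f|^2)_R-2\,\tilde f_R\cdot U.$$

**Truncation.** Let $s=\lceil24k\log k\rceil$. Apply Lemma 7.3 to the first part of $\Lambda_{f,R}$. For the second part, use $(T\varphi)_R=(1-1/k)^{|R|}\varphi_R$ and the independence of $U$ and $Y$ under Wiener measure. Together with (9), this gives
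$$\Big\|\sum_{|R|>s}\Lambda_{f,R}\Big\|_2\le Ck^3(1+1/k)^{-s/2}\le Ck^{-3}\le C\eta^2.$$
By (4) and Cauchy–Schwarz, these terms contribute at most $C\eta^2$ to the mean under $P$.

**Estimation from sparse paths.** For $|R|\le s$, the term $\Lambda_{f,R}$ uses values of $X$ only in a set of at most $k+3s+2$ cells determined by $R$. For each training path, draw $t$ uniformly from $[0,1]$. Draw $R$ uniformly from the $n_s\le(\nu+1)^s$ sets of size at most $s$.

Let $E$ be the event that each of these cells contains exactly $r$ visits of the training path and that, in each cell, their masks cover all coordinates. Given $E$, these visits have the reference law. Complete them to a reference pattern by drawing times and masks for the other cells. No values of $X$ are needed there. Define
$$\ell_f=\frac{n_s\,\mathbf 1_E}{\mathbb P(E\mid t,R)}\,\Lambda_{f,R}\quad\text{if }t\in[\delta,1-3\delta],\qquad\ell_f=0\quad\text{otherwise}.\tag{12}$$
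Every cell has length at least $k^{-9}$, so
$$\mathbb P(E\mid t,R)\ge e^{-\lambda}\Big(\frac{(\lambda\wedge1)^rk^{-9r}}{2\,r!}\Big)^{k+3s+2}\ge e^{-Ck\log^3k}.$$
Since $|\Lambda_{f,R}|\le C2^s(1+|U|)$, we get $\mathbb E\max_f\ell_f^2\le e^{Ck\log^3k}$.

**Conclusion.** Given $t$, the mean of $\ell_f$ is that of $\sum_{|R|\le s}\Lambda_{f,R}$ under the reference pattern. Hence
$$\mathbb E\ell_f=c_*+\rho_f^2+O(\eta^2),\qquad\rho_f^2=\int_\delta^{1-3\delta}\mathbb E|\tilde f-m_t|^2\,dt.$$
As $f^\circ-\tilde f$ is bounded, Lemma 7.2, Hölder's inequality and (4) give $\|f^\circ-\tilde f\|_{L^2(P)}\le C_\gamma\eta^{1-\gamma}$. With (9) and $\delta\le\eta^2$, this yields $|\rho_f-e(f)|\le C_\gamma\eta^{1-\gamma}$. Lemma 4.2 completes the proof. ∎

### 7.2 Optimality of the Exponent

*Proof of Theorem 3.2.* For the upper bound we may assume $\gamma\le1/2$. In Theorem 7.1, choose $k$ of order $d^{1/3}(C_\gamma/\varepsilon)^{2/(3-3\gamma)}$, and apply Lemma 4.3.

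For the lower bound, let $\vartheta=\varepsilon/\varepsilon_0$, $h=\vartheta/\sqrt d$ and $k=\lceil h^{-2/3}\rceil$. With $\chi$ as in Section 6, set
$$\mathcal I(x)=\int_0^{1/4}\cos(8\pi ku)\,x_u\,du,\qquad b^j_t(x)=\chi(t)\,h\sin\big(\mathcal I^j(x)/h\big).$$
Then $\pm b\in\mathcal P_d$ and $|b|\le\vartheta$. Under both laws $X$ is a Brownian motion on $[0,1/4]$, and
$$\mathcal I(X)=-\int_0^{1/4}\frac{\sin(8\pi ku)}{8\pi k}\,dX_u.$$
Each of the $k$ periods contributes an independent Gaussian vector with covariance $ck^{-3}I$. The sine has mean zero over a period, so this vector is independent of the increment of $X$ over that period. Since $h^{-2}\ge k^3/8$, the variance of $\mathcal I^j/h$ is at least $ck$. Hence Lemma 6.2 applies with an absolute $c_0$. We take $\varepsilon_0$ small enough for both constructions.

Suppose that $n\le k/2$. Then at least $k/2$ periods have no visit in their interior. Condition on the pattern, on $X$ at all endpoints of periods, and on $X$ throughout the other periods. The variables $\mathcal I^j/h$ are then independent Gaussians with variance at least $ck$. By the Fourier series of the wrapped normal density, each is within $Ce^{-ck}$ in total variation of the uniform law modulo $2\pi$.

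For uniform angles, the vector of sines has the same law as its negative. The path after time $1/4$ depends on the past and on the sign only through $X_{1/4}$ and $\pm\sin(\mathcal I/h)$. Since $d\le k^3$, it follows that
$$\tau\le\mathbb P(n>k/2)+Cde^{-ck}\le Ce^{-c'k}.$$
The testing argument for (7) gives $N_{\rm path}\ge1/(2\tau)$. ∎

This lower bound does not use the masks, so it also holds when every visit is complete.

## A The Probability of a Burst

**Lemma A.1.** *Let Assumption 2 hold and fix $C_0>0$. As $d\to\infty$, uniformly in $d^{-C_0}\le a\le(\log d)^{C_0}$,*
$$\log\frac1{p(a)}=\frac{\log d\,\log(d/a^2)}{2\log(1/q)}+O(\log d\,\log\log d).$$

*Proof.* Extend the marked Poisson process to negative times. Let $0=\Gamma_0<\Gamma_1<\cdots$, where $\Gamma_k$ is the distance from time $1$ back to the $k$-th most recent visit. Let $m_k\sim\mathrm{Bin}(d,q^k)$ count the coordinates absent from the $k$ most recent visits. These counts are independent of the times, and
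$$A(1)=\sum_{k\ge1}m_{k-1}\big(\Gamma_k\wedge1-\Gamma_{k-1}\wedge1\big).$$
For every integer $K=\log d/\log(1/q)+O(\log\log d)$, direct summation gives
$$\sum_{k=1}^K\log\frac{dq^{k-1}}a=\frac{\log d\,\log(d/a^2)}{2\log(1/q)}+O(\log d\,\log\log d).\tag{13}$$

**Lower bound on $p(a)$.** Since $p$ is increasing, and the range $1\le a\le(\log d)^{C_0}$ affects only the error term, we may assume $a\le1$. Let $K=\lceil\log(4d)/\log(1/q)\rceil$ and $u_k=a/(4Kdq^{k-1})$, so that $u_k\le1$ for $k\le K$.

By Markov's inequality, with probability at least $1/2$ we have both $m_K=0$ and $\sum_{k\le K}m_{k-1}u_k\le a$. If also $\Gamma_k-\Gamma_{k-1}\le u_k$ for all $k\le K$, then $A(1)\le a$. Hence $p(a)\ge\frac12\prod_{k\le K}cu_k$, and (13) applies.

**Upper bound on $p(a)$.** Let $K$ be the largest integer with $dq^K\ge(\log d)^{C_0+3}$. By Chernoff's bound, $m_k\ge dq^k/2$ for all $k\le K$, except with probability at most $Ke^{-(\log d)^3/8}$.

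We have $A(1)\ge m_{k-1}(\Gamma_k\wedge1)$. Outside the exceptional event, $A(1)\le a$ therefore forces $\Gamma_k\le2a/(dq^{k-1})<1$ for all $k\le K$. The same bounds then hold for the independent exponential gaps $\Gamma_k-\Gamma_{k-1}$. Thus
$$p(a)\le Ke^{-(\log d)^3/8}+\prod_{k\le K}\frac{2\lambda a}{dq^{k-1}},$$
and (13) completes the proof. ∎
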